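# Local Minimizers in the Generalized Eigenvalue Problem for Nonsquare Matrix Pencils: A Sharp Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract** The nearest nonsquare pencil with $l$ eigenpairs is sought in practice by Riemannian optimization on a product of two complex Stiefel manifolds. We determine how far from optimal such a method can stop. For a normalized pencil $A-\lambda B$ with $n$ columns, let $\delta$ be the spread of the $n$ smallest squared singular values of $[A\ B]$. At every second-order critical point whose residual stays a fixed distance below the smallest singular value of $B$, the excess cost per eigenpair is $O(\delta^{1/l})$ and also $O((\log 1/\delta)^{-1/2})$. The constants do not depend on the dimensions, on $l$, or on eigenvalue gaps. The exponent $1/l$ is optimal, a logarithmic rate is unavoidable uniformly in $l$, and the condition on the residual cannot be omitted. Without that condition, almost every noiseless pencil has no spurious second-order critical point. For noiseless pencils we also determine the components of all sublevel sets from the pseudospectrum. When $B$ dominates $A$, a safeguarded conjugate gradient method attains the above bounds, up to its tolerance, from every starting point.

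**Keywords** Generalized eigenvalue · Nonsquare pencils · Riemannian optimization · Optimization landscape · Pseudospectra

**Mathematics Subject Classification** 15A22 · 15A18 · 65F15 · 90C26

## 1 Introduction

Let $A,B\in\mathbb C^{m\times n}$ with $m>n$. An eigenpair of the pencil $A-\lambda B$ consists of a scalar $\lambda$ and a vector $v\ne0$ with $Av=\lambda Bv$. Arbitrarily small noise usually destroys all eigenpairs. Boutry et al. [1] therefore proposed to restore them by a minimal perturbation, and Chu and Golub [2] posed this problem with a parameter $l$:

$$
\begin{cases}\inf & \|A-\hat A\|^2+\|B-\hat B\|^2\\ \text{subject to} & \hat A-\lambda\hat B\text{ has } l \text{ independent eigenvectors with distinct eigenvalues.}\end{cases}\tag{1.1}
$$

The case $l=1$ was studied in [1], and Ito and Murota [3] solved the case $l=n$ by a singular value decomposition. A spectral norm variant is treated in [4]. For general $l$, Li et al. [5] rewrote the characterization of [2] as

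$$
\begin{cases}\text{minimize} & f(V,P):=\|R\|^2,\quad R:=[AV\ \ BV]P,\\ \text{subject to} & (V,P)\in\mathcal M:=\mathrm{St}(n,l,\mathbb C)\times\mathrm{St}(2l,l,\mathbb C),\end{cases}\tag{1.2}
$$

and applied a Riemannian conjugate gradient method. Newton and trust-region methods followed [6,7]. See [8] for a survey of related nearness problems.

The convergence theorem of [5] produces a critical point of (1.2), but says nothing about its value. The experiments there show two kinds of behavior. With noiseless data the method reaches the value zero for every $l$ [5, Table 4]. With noisy data different methods end at different values [5, Table 5]. To our knowledge, no bound on the value of a local minimizer is available for $1<l<n$.

We measure the noise through the singular values $\sigma_1\ge\dots\ge\sigma_{2n}$ of $[A\ B]$, padded with zeros, and put

$$
\mu=\sigma_{2n}^2,\qquad \delta=\sigma_{n+1}^2-\sigma_{2n}^2 .
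$$

The pencil is called *exact* if $\operatorname{rank}[A\ B]\le n$. Every pencil with $n$ independent eigenvectors is exact. If $[A\ B]$ differs from an exact pair by $N$, then $\delta\le\|N\|_2^2$. Write $f_*$ for the minimum of (1.2). The contributions of this paper are as follows.

1. Let $\|[A\ B]\|_2\le1$. Every second-order critical point with $\sigma_n(B)^2-\|R\|_2^2\ge b^2>0$ satisfies
$$
\frac{f-f_*}{l}\le C_b\,\omega_l(\delta),\qquad \omega_l(\delta):=\min\Big\{\delta^{1/l},\ \big(\log(2+1/\delta)\big)^{-1/2}\Big\},
$$
where $C_b$ depends only on $b$ (Theorem 3.1). This covers all second-order critical points if $\sigma_n(B)^2-\|A\|_2^2\ge b^2$. The exponent $1/l$ is optimal for every $l\ge2$, and no bound uniform in $l$ decays faster than $1/\log(1/\delta)$ (Theorem 6.1). The conclusion fails for $b=0$ (Example 6.1).
2. For almost every exact pencil, all second-order critical points are global minimizers (Theorem 4.1). For exact pencils, the planar pseudospectrum determines the connected components of all sublevel sets (Theorem 4.2). For an arbitrary pencil, a point within $l\delta$ of the optimal value can be reached from anywhere by climbing at most $l\delta+\epsilon$, for any $\epsilon>0$ (Corollary 4.1).
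3. If $\sigma_n(B)^2-\|A\|_2^2\ge b^2$, a safeguarded form of the method of [5] with tolerance $\eta$ attains the bound in item 1 with $\delta+\eta$ in place of $\delta$. The number of outer passes is bounded independently of $m$, $n$ and the spectrum (Theorem 5.1).

The closest earlier results concern one eigenvalue or a symmetric matrix. The smallest singular value of a square regular matrix polynomial has local minima only at eigenvalues [9]. A residual cost for invariant subspaces of symmetric matrices is used in [10]. For $l=1$, the level at which two solutions become connected is the coalescence level of pseudospectral components studied in [11,12].

Three tools are borrowed. We average the Hessian over complex lines, as in [13]. We use an inequality that bounds a local resolvent, as Putnam [14] did for hyponormal operators. We also use the regularized resolvent from the theory of Brown measures [15].

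Sect. 2 transforms (1.2) into a two-sided problem. Sect. 3 proves the noise law, and Sect. 4 describes the global landscape. Sect. 5 gives the algorithm, Sect. 6 the examples, and Sect. 7 some concluding remarks. Three technical proofs are placed in the Appendix.

**Notation** The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\langle M,N\rangle=\operatorname{Re}\operatorname{tr}(M^HN)$. The $i$th largest singular value of $M$ is $\sigma_i(M)$. The set $\mathrm{St}(n,l,\mathbb C)$ consists of the $n\times l$ matrices $V$ with $V^HV=I$, and $[V\ V_\perp]$ is a unitary completion. A *second-order critical point* has zero gradient and positive semidefinite Hessian. We allow $m=n$, assume $1\le l<n$, and set $\omega_l(0)=0$.

## 2 The Transformed Problem

Put $H=[A\ B]^H[A\ B]$ and $W=(I_2\otimes V)P$. Then $R^HR=W^HHW$, so $f$ depends on the data only through $H$. Three consequences will be used.

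- An exact pencil may be replaced by a square one. The generalized Schur form then shows that $f_*=0$.
- Adding $tI$ to $H$ adds $lt$ to $f$. It adds $t$ to each of $\|R\|_2^2$, $\sigma_n(B)^2$ and $\mu$, and it leaves $\delta$ unchanged.
- The spectral decomposition gives
$$
H=\mu I+H_0+H_1,\qquad H_0\succeq0,\quad\operatorname{rank}H_0\le n,\quad 0\preceq H_1\preceq\delta I.\tag{2.1}
$$
Hence $l\mu\le f_*\le l\mu+l\delta$.

Moreover, replacing $[A\ B]$ by $[A\ B](\Theta\otimes I_n)$ with a unitary $2\times2$ matrix $\Theta$ only changes the variable $P$. We call this *mixing*.

For $U\in\mathrm{St}(m,l,\mathbb C)$ define
$$
g(U,V)=\|U_\perp^HAV\|^2+\|U_\perp^HBV\|^2 .
$$
For $C\in\{A,B\}$ write
$$
[U\ U_\perp]^HC\,[V\ V_\perp]=\begin{bmatrix}C_1&C_{12}\\R_C&C_2\end{bmatrix},\qquad \Phi_C=R_C^H .
$$
Let $Q=P_\perp$ and $G=[AV\ BV]Q$. The $l\times l$ blocks of $P$ and $Q$ are denoted by $P_1,P_2$ and $Q_1,Q_2$.

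**Lemma 2.1** *(a) Let $(V,P)$ be a second-order critical point of $f$. Then $\|R\|_2\le\|A\|_2$. If $R\neq0$, then $G$ has rank $l$, and an orthonormal basis $U$ of its range gives a second-order critical point $(U,V)$ of $g$. At this point*
$$
U_\perp[R_A\ R_B]=RP^H,\qquad \sigma_l(G)^2\ge\sigma_l(B_1)^2\ge\sigma_n(B)^2-\|R\|_2^2.\tag{2.2}
$$
*(b) Let $(U,V)$ be a local minimizer of $g$. Suppose that $\sigma_l([AV\ BV])>\sigma_{l+1}([AV\ BV])$ and that $U$ spans the dominant left singular subspace of $[AV\ BV]$. If $P$ minimizes $f(V,\cdot)$, then $(V,P)$ is a local minimizer of $f$ with the same value.*

*Proof* (a) The function $f(V,\cdot)$ is a block Rayleigh quotient, so its second-order critical points are its global minimizers. Thus $G^HR=0$ and
$$
\sigma_l(G)\ge\|R\|_2=\sigma_{l+1}([AV\ BV]).
$$
The last number is at most $\|A\|_2$, because $[0\ BV]$ has rank at most $l$. Now let $R\ne0$. The relations (2.2) follow from $[AV\ BV]=GQ^H+RP^H$.

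For $(U',V')$ near $(U,V)$, the matrix $U'^H[AV'\ BV']$ has rank $l$. Its kernel therefore has a smooth orthonormal basis $P'$ that equals $P$ at $(U,V)$. Then
$$
f(V',P')=\|U_\perp'^H[AV'\ BV']P'\|^2\le g(U',V'),
$$
with equality at $(U,V)$. The left side, as a function of $(U',V')$, has a second-order critical point at $(U,V)$. So does the nonnegative difference of the two sides. Hence so does $g$.

(b) For every $V'$, both $\min_{P'}f(V',P')$ and $\min_{U'}g(U',V')$ equal $\sum_{i>l}\sigma_i^2([AV'\ BV'])$. By the gap assumption, the minimizing $U'$ can be chosen continuously near $V$. □

The function $g$ depends only on the ranges of $U$ and $V$. At the ranges of $U+U_\perp X$ and $V+V_\perp Z$ it equals
$$
\sum_{C=A,B}\big\|(I+XX^H)^{-1/2}(R_C+C_2Z-XC_1-XC_{12}Z)(I+Z^HZ)^{-1/2}\big\|^2 .
$$
The linear term of this expression vanishes if and only if
$$
\Phi_AA_2+\Phi_BB_2=0,\qquad A_1\Phi_A+B_1\Phi_B=0.\tag{2.3}
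$$
Its quadratic term is
$$
q(Z,X)=\sum_{C=A,B}\Big(\|C_2Z-XC_1\|^2-\|Z\Phi_C\|^2-\|\Phi_CX\|^2-2\langle R_C,XC_{12}Z\rangle\Big).\tag{2.4}
$$
The last summand changes sign when $(Z,X)$ is replaced by $(iZ,iX)$. At a second-order critical point we therefore have, for all $Z$ and $X$,
$$
\sum_{C=A,B}\big(\|Z\Phi_C\|^2+\|\Phi_CX\|^2\big)\le\sum_{C=A,B}\|C_2Z-XC_1\|^2 .\tag{2.5}
$$

## 3 Second-Order Critical Points of Noisy Pencils

### 3.1 A Resolvent Inequality

The first lemma eliminates the large blocks $A_2$ and $B_2$ from (2.3) and (2.5). This is why our bounds do not depend on $m$ and $n$.

**Lemma 3.1** *Let $\|[A\ B]\|_2\le1$, let $(U,V)$ be a second-order critical point of $g$, and put $\tau=\sigma_{n-l+1}(U_\perp^H[A\ B])$. Then for all $z\in\mathbb C$ and $x\in\mathbb C^l$,*
$$
\|x^HB_1\Phi_A\|\le2\|x^H(A_1-zB_1)\|+3\tau(1+|z|)\|x\| .\tag{3.1}
$$
*If $m=n$, then $\tau=0$.*

*Proof* Let $\|x\|=1$, and put
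$$
N_j=A_j-zB_j,\qquad w=R_AB_1^Hx,\qquad p=\|x^HN_1\|,\qquad \varepsilon=\tau(1+|z|).
$$
We must show that $\|w\|\le2p+3\varepsilon$. For a unit vector $y\in\mathbb C^{n-l}$, let $s=\|N_2y\|$ and $d=\|\Phi_AB_2y\|$.

By (2.3), $B_1\Phi_AA_2=-B_1\Phi_BB_2=A_1\Phi_AB_2$. Hence $B_1\Phi_AN_2=N_1\Phi_AB_2$, which gives
$$
|w^HN_2y|\le pd.\tag{3.2}
$$
Next take $Z=yx^HB_1$ and $X=B_2yx^H$. Then
$$
B_2Z-XB_1=0,\qquad A_2Z-XA_1=N_2yx^HB_1-B_2yx^HN_1 .
$$
So (2.5) yields
$$
\|w\|^2+d^2\le(p+s)^2.\tag{3.3}
$$

Let $\Pi$ be the orthogonal projector onto a dominant left singular subspace of $U_\perp^H[A\ B]$ of dimension $n-l$. Then $\|(I-\Pi)w\|\le\varepsilon$ and $\|(I-\Pi)N_2\|_2\le\varepsilon$. If $\|\Pi w\|\le\max\{2p,\varepsilon\}$, we are done. Assume the contrary.

The map $\Pi N_2$ acts between two spaces of dimension $n-l$, so it has a kernel or is onto. In either case we can choose $y$ so that $\Pi N_2y$ is a multiple of $\Pi w$. Then (3.2) gives
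$$
\|\Pi w\|\,\|\Pi N_2y\|\le pd+\varepsilon^2,
$$
and hence $s\le d/2+2\varepsilon$. By (3.3),
$$
\|w\|^2+d^2\le(p+2\varepsilon+d/2)^2\le\tfrac43(p+2\varepsilon)^2+d^2 .
$$
This proves the claim. □

When $\tau=0$ and $B_1$ is nonsingular, (3.1) says that $(A_1-zB_1)^{-1}B_1\Phi_A$ is bounded. Liouville's theorem then forces $\Phi_A=0$. The next lemma is a quantitative form of this argument. It is proved in Appendix 8.1.

**Lemma 3.2** *Let $M\in\mathbb C^{l\times l}$ with $\|M\|_2\le1$, and let $0<\gamma\le1/2$. Suppose that a matrix $\Phi$ with $l$ rows satisfies*
$$
\Phi\Phi^H\preceq(M-zI)(M-zI)^H+\gamma^2I\qquad\text{for all }|z|\le2 .\tag{3.4}
$$
*Then $\|\Phi\|_2\le4\gamma^{1/l}$ and $\|\Phi\|_*\le9l\,(\log(1/\gamma))^{-1/2}$.*

### 3.2 The Noise Law

**Theorem 3.1** *Let $\|[A\ B]\|_2\le1$ and $0<b\le1$. Let $(V,P)$ be a second-order critical point of $f$ such that*
$$
\sigma_n(B)^2-\|R\|_2^2\ge b^2.\tag{3.5}
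$$
*Then, with a constant $C_b$ that depends only on $b$,*
$$
\|R\|_2^2-\mu\le C_b\,\delta^{1/l},\qquad f(V,P)-f_*\le f(V,P)-l\mu\le C_b\,l\,\omega_l(\delta).\tag{3.6}
$$
*If $\sigma_n(B)^2-\|A\|_2^2\ge b^2$, then (3.5) holds at every second-order critical point.*

*Proof* The last assertion follows from Lemma 2.1(a).

Replace $[A\ B]$ by $(H-\mu I)^{1/2}$. By Sect. 2 this preserves the hypotheses and reduces the theorem to the case $\mu=0$, $\sigma_{n+1}=\sqrt\delta$. We may assume $R\ne0$. Since $\|R\|_2\le1$, we may also assume $\sqrt\delta<b^4/324$. Fix any $\nu$ with $\sqrt\delta<\nu<b^4/324$, and take $U$ from Lemma 2.1(a). Then $\sigma_l(G)\ge\sigma_l(B_1)\ge b$.

We first show that $\tau\le4\nu/b$. Let $\mathcal K\subset\mathbb C^{2n}$ be a subspace of dimension $n$ on which $[A\ B]$ has norm at most $\nu$. Let $\mathcal G$ be the range of $(I_2\otimes V)Q$. On $\mathcal G$, the map $[A\ B]$ is bounded below by $b$ and takes values in the range of $U$. For $h=k+w$ with $k\in\mathcal K$ and $w\in\mathcal G$, we have
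$$
b\|w\|\le\|h\|+\nu\|k\|,\qquad \|k\|\le\|h\|+\|w\|.
$$
As $\nu\le b/2$, it follows that $\|k\|\le4\|h\|/b$. Thus $\mathcal K+\mathcal G$ has dimension $n+l$, and $U_\perp^H[A\ B]$ has norm at most $4\nu/b$ on it. The Courant–Fischer theorem gives $\tau\le4\nu/b$.

Put $M=bB_1^{-1}A_1$ and $\gamma=18\nu/b^2$. Then $\|M\|_2\le1$ and $\gamma\le\sqrt\nu\le1/2$. For $|\zeta|\le2$, apply (3.1) with $z=\zeta/b$ and $x^H=u^HB_1^{-1}$. This gives
$$
\|u^H\Phi_A\|\le\frac2b\big(\|u^H(M-\zeta I)\|+\gamma\|u\|\big).
$$
Hence $\Phi=(b/3)\Phi_A$ satisfies (3.4).

By (2.3), $\Phi_B=-b^{-1}M\Phi_A$. By (2.2), the spectral and nuclear norms of $R$ are therefore at most $5b^{-2}$ times those of $\Phi$. Lemma 3.2 yields
$$
\|R\|_2\le20b^{-2}\gamma^{1/l},\qquad \|R\|_*\le45b^{-2}\,l\,(\log(1/\gamma))^{-1/2}.
$$
Finally use $f\le l\|R\|_2^2$ and $f\le\|R\|_2\|R\|_*\le\|R\|_*$, and let $\nu\downarrow\sqrt\delta$. □

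**Remark 3.1** By mixing, $B$ in (3.5) may be replaced by $\alpha A+\beta B$ for any $|\alpha|^2+|\beta|^2=1$. For an exact pencil, every second-order critical point with
$$
\|R\|_2<\max_{|\alpha|^2+|\beta|^2=1}\sigma_n(\alpha A+\beta B)
$$
is therefore a global minimizer. If an exact pencil has $B$ of full column rank, then multiplying $B$ by a large constant removes all spurious second-order critical points. This operation only rescales the eigenvalues.

## 4 The Global Landscape

The results of this section do not assume (3.5).

The function $f$ depends only on the subspaces $\mathcal V=\operatorname{range}V$ and $\mathcal W=\operatorname{range}W\subset\mathbb C^2\otimes\mathcal V$. These pairs form a compact connected complex manifold $\mathcal X$ of dimension $nl$. The fibers of $\mathcal M\to\mathcal X$ are connected. For $n\times n$ pencils define
$$
\mathcal S=\{(\mathcal V,\mathcal W,\hat A,\hat B):[\hat A\ \hat B]\,\mathcal W=0\},\qquad \pi(\mathcal V,\mathcal W,\hat A,\hat B)=(\hat A,\hat B).
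$$
This is a holomorphic vector bundle over $\mathcal X$ of total dimension $2n^2$. The value of $f$ at a point of $\mathcal X$ is the squared distance from $(A,B)$ to the fiber over that point.

Call a square pencil *simple* if it is regular and has $n$ distinct eigenvalues in $\mathbb{CP}^1$. For a regular pencil, $[\hat A\ \hat B]\mathcal W=0$ forces $\mathcal V$ to be a deflating subspace, and $\mathcal V$ then determines $\mathcal W$. Over the simple pencils, $\pi$ is thus a holomorphic covering whose sheets correspond to the $l$-element sets of eigenvalues.

The following dimension counts are proved in Appendix 8.2.

**Lemma 4.1** *(a) The $n\times n$ pairs for which $f$ has a second-order critical point with $f>0$ form a semialgebraic set of real codimension at least two.*

*(b) The $n\times n$ pairs that are singular, or have at most $n-2$ distinct eigenvalues, form a constructible set of complex codimension at least two.*

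### 4.1 Generic Pencils

**Theorem 4.1** *Let the $n\times n$ pair $(\breve A,\breve B)$ lie outside a certain closed semialgebraic set of real codimension at least two. Put $\breve H=[\breve A\ \breve B]^H[\breve A\ \breve B]$.*

*(a) If an $m\times n$ pencil has $H=\breve H$, then every second-order critical point of $f$ is a zero of $f$. There are exactly $\binom nl$ such points in $\mathcal X$, and all are nondegenerate.*

*(b) If $H-tI$ is sufficiently close to $\breve H$ for some real $t$, then $f$ still has exactly $\binom nl$ second-order critical points in $\mathcal X$. They are nondegenerate local minimizers, and they tend to those in (a) as $H-tI\to\breve H$.*

*Proof* Exclude the nonsimple pencils and the closure of the set in Lemma 4.1(a). The second-order critical points are then the $\binom nl$ zeros of $f$. Suppose that the derivative of the residual at a zero vanishes in a direction $\xi$. Then $(\xi,0)$ is tangent to $\mathcal S$ and is annihilated by $d\pi$. Since $d\pi$ is invertible there, $\xi=0$. So the Hessian is positive definite, which proves (a).

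For (b), note that a limit of second-order critical points is again one. By compactness, they all lie near the points in (a). The implicit function theorem gives exactly one near each. □

The noiseless test pencils in [5, Sect. 5.2] are built from Gaussian square matrices. Part (a) applies to them with probability one.

### 4.2 Sublevel Sets and Pseudospectra

For a square pencil and $t>0$ define the pseudospectrum
$$
\Lambda_t=\big\{(\alpha:\beta)\in\mathbb{CP}^1:\ \sigma_n(\beta A-\alpha B)<t\sqrt{|\alpha|^2+|\beta|^2}\big\}.
$$
It is a sublevel set of the function plotted in [5, Fig. 3].

**Theorem 4.2** *Let the pencil be exact, taken in square form, and let $t>0$. Every connected component of $\{f<t^2\}$ contains a zero of $f$. If the pencil is singular, this set is connected.*

*If the pencil is regular, let the components of $\Lambda_t$ contain $n_1,\dots,n_c$ eigenvalues, counted with multiplicity. Then the components of $\{f<t^2\}$ are in one-to-one correspondence with the integer vectors*
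$$
(l_1,\dots,l_c),\qquad0\le l_j\le n_j,\qquad l_1+\dots+l_c=l .
$$

*Proof* Let $\mathcal B$ be the open ball of radius $t$ about $(A,B)$, and let $\mathcal D$ be the hypersurface of nonsimple pencils. The projection $\pi^{-1}(\mathcal B)\to\{f<t^2\}$ is open and onto, with convex fibers. It therefore induces a bijection of components.

Removing the proper analytic subset $\pi^{-1}(\mathcal D)$ from $\pi^{-1}(\mathcal B)$ does not change the set of components. What remains is a covering of the connected set $\mathcal B\setminus\mathcal D$. Fix $E_*\in\mathcal B\setminus\mathcal D$ close to $(A,B)$, and let $\Gamma$ be the monodromy group acting on its $n$ eigenvalues. The components of $\{f<t^2\}$ correspond to the orbits of $\Gamma$ on $l$-element sets.

In particular, each component contains a point at which $\sqrt f\le\|E_*-(A,B)\|$. Letting $E_*\to(A,B)$ shows that it contains a zero of $f$.

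Every loop in $\mathcal B\setminus\mathcal D$ bounds a disc in $\mathcal B$. By Lemma 4.1(b), the disc can be chosen to meet $\mathcal D$ in finitely many points, each a regular pencil with $n-1$ distinct eigenvalues. A small loop around such a point exchanges at most two eigenvalues. Thus $\Gamma$ is generated by transpositions, and so it is the product of the symmetric groups on its orbits.

To find these orbits, take $l=1$. Then $\mathcal X=\mathbb{CP}^1\times\mathbb{CP}^{n-1}$, and $\{f<t^2\}$ projects openly onto $\Lambda_t$. Each fiber is a sublevel set of a Rayleigh quotient, and hence is connected. So the orbits of $\Gamma$ are the sets of eigenvalues of $E_*$ in the individual components of $\Lambda_t$. For a regular pencil their sizes are $n_1,\dots,n_c$. For a singular pencil $\Lambda_t=\mathbb{CP}^1$, and there is one orbit. □

**Corollary 4.1** *Let the pencil be arbitrary and let $\epsilon>0$. Every point $(V,P)$ can be joined to a point with $f\le f_*+l\delta$ by a path along which $f<f(V,P)+l\delta+\epsilon$.*

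*Proof* By (2.1), $f=l\mu+f_0+f_1$, where $f_0$ belongs to an exact pencil and $0\le f_1\le l\delta$. By Theorem 4.2, there is a path to a zero of $f_0$ along which $f_0<f_0(V,P)+\epsilon$. □

## 5 A Safeguarded Riemannian Conjugate Gradient Algorithm

We add a negative curvature step to the method of [5], as is standard in second-order Riemannian methods [16]. For $\|Z\|^2+\|Y\|^2=1$, put
$$
\Omega_1=V_\perp ZV^H-VZ^HV_\perp^H,\qquad \Omega_2=QYP^H-PY^HQ^H,
$$
and let $\varphi(t)=f(e^{t\Omega_1}V,e^{t\Omega_2}P)$. The pairs $(Z,Y)$ parametrize the tangent directions of $\mathcal X$.

We call $(V,P)$ *$\eta$-stationary* if $|\varphi'(0)|\le\eta$ and $\varphi''(0)\ge-\eta$ for all such $(Z,Y)$. Testing this requires a gradient and the smallest eigenvalue of a real symmetric matrix of order $2nl$.

**Algorithm 5.1** Given $(V,P)\in\mathcal M$ and $0<\eta\le1$, repeat the following steps.

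1. Update $(V,P)$ by any finite number of iterations of [5, Algorithm 4.2].
2. Replace $P$ by a minimizer of $f(V,\cdot)$, computed from the SVD of $[AV\ BV]$.
3. If $(V,P)$ is $\eta$-stationary, stop. Otherwise choose a violating direction, with its sign such that $\varphi'(0)\le0$, and move to $t=\eta/125$.

**Theorem 5.1** *Let $\|[A\ B]\|_2\le1$. From every starting point, Algorithm 5.1 stops within $5\cdot10^4\,l\,\eta^{-3}$ passes. If $\sigma_n(B)^2-\|A\|_2^2\ge b^2>0$, its output satisfies (3.6) with $\delta+\eta$ in place of $\delta$ and a larger constant $C_b$.*

The proof is in Appendix 8.3. For any normalized pencil, the outputs accumulate only at second-order critical points as $\eta\to0$. For the exact pencils of Theorem 4.1(a), their values therefore tend to the global minimum.

## 6 Examples

### 6.1 Sharpness of the Noise Law

**Theorem 6.1** *For every $l\ge2$ and $0<\rho\le1/2$ there is a real $(5l-2)\times(3l-1)$ pencil with*
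$$
\|[A\ B]\|_2\le1,\qquad\sigma_n(B)^2-\|A\|_2^2\ge\tfrac14,\qquad\mu=0,\qquad\delta\le\rho^{2l},
$$
*for which $f$ has a local minimizer with $f=\|R\|_2^2=\rho^2/144$.*

Recall that $f_*\le l\delta$. Letting $\rho\to0$ shows that the exponent $1/l$ in (3.6) is optimal. The first bound in (3.6) is attained up to a constant independent of $l$. Taking $\rho=1/2$ and $l$ large gives $(f-f_*)/l\ge c/\log(1/\delta)$ with an absolute constant $c>0$.

*Proof* Put $k=2l-1$, $r=\rho/3$ and $\nu=\rho^l$. Let $M_1$ be the $l\times l$ shift, with $M_1e_i=e_{i+1}$ and $M_1e_l=0$. Let $M_2$ be the $k\times k$ weighted shift with $M_2e_j=w_je_{j+1}$ and $M_2e_k=0$, where
$$
w_j=2\ \ (j<l),\qquad w_j=\rho\ \ (l\le j<k).
$$
We work with
$$
A=\begin{bmatrix}M_1&0\\re_1e_l^T&M_2\\0&\nu I_k\end{bmatrix},\qquad B=\begin{bmatrix}3I_l&0\\0&3I_k\\0&0\end{bmatrix},
$$
and divide both matrices by 4 at the end. The columns of $A$ are orthogonal, so $\|A\|_2^2\le5$. Also $\sigma_n(B)=3$, $\sigma_{n+1}\le\nu$ and $m<2n$. This gives the stated properties of the data.

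Let $U$ and $V$ consist of the first $l$ coordinate vectors. Then $g=r^2$, and (2.3) holds because $M_1e_l=0$ and $e_1^TM_2=0$. Split $X$ into two $k\times l$ blocks $X_1$ and $X_2$. By (2.4),
$$
\begin{aligned}q={}&\|M_2Z-X_1M_1\|^2+9\|Z-X_1\|^2+\|\nu Z-X_2M_1\|^2+9\|X_2\|^2\\&-r^2\|Ze_l\|^2-r^2\|e_1^TX_1\|^2 .\end{aligned}
$$
With $F=M_2Z-ZM_1$, the inequality $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$ gives
$$
q\ge\tfrac12\|F\|^2+\tfrac12\nu^2\|Z\|^2+7\|Z-X_1\|^2+8\|X_2\|^2-r^2\|Ze_l\|^2-2r^2\|e_1^TZ\|^2.\tag{6.1}
$$
For $i<l$ and $j<k$, the entries of $F$ satisfy
$$
F_{j+1,i}=w_jZ_{ji}-Z_{j+1,i+1},\qquad F_{j+1,l}=w_jZ_{jl},\qquad F_{1i}=-Z_{1,i+1}.
$$

Consider the last column of $Z$. We have $\sum_{j<k}|Z_{jl}|^2\le\rho^{-2}\|F\|^2$. The recursion along the diagonal from $(l,1)$ to $(k,l)$ gives
$$
|Z_{kl}|\le\rho^{l-1}|Z_{l1}|+(4/3)^{1/2}\|F\|.
$$
Hence $\|Ze_l\|^2\le2\rho^{-2}\|F\|^2+2\rho^{2l-2}\|Z\|^2$.

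Consider the first row. We have $\sum_{i>1}|Z_{1i}|^2\le\|F\|^2$. The recursion along the main diagonal gives
$$
Z_{11}=\sum_{i<l}2^{-i}F_{i+1,i}+2^{1-l}\rho^{-1}F_{l+1,l}.
$$
Hence $\|e_1^TZ\|^2\le(\frac43+\frac14\rho^{-2})\|F\|^2\le\rho^{-2}\|F\|^2$.

The two subtracted terms in (6.1) thus total at most $\frac49\|F\|^2+\frac29\nu^2\|Z\|^2$. So $q$ is positive definite, and $(U,V)$ is a local minimizer of $g$. The matrix $[AV\ BV]$ has $l$ singular values that are at least 3, with left singular subspace spanned by $U$. Its only other nonzero singular value is $r$. Lemma 2.1(b) completes the proof. □

### 6.2 Necessity of Condition (3.5)

**Example 6.1** Let $n=4$ and $l=2$. Define $A$ by $Ae_1=e_2$, $Ae_2=e_3$, $Ae_3=e_1$, $Ae_4=0$, and let $B=\operatorname{diag}(1,1,1,\frac12)$. Zero rows may be appended. This pencil is exact, with four distinct eigenvalues and orthonormal eigenvectors.

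For $v\perp e_4$ near $e_1$, let $V$ span $\{v,e_4\}$ and let $U$ span $\{v,Av\}$. These points form a complex two-dimensional manifold on which (2.3) holds and $g=1/4$. At $v=e_1$, take $V=[e_1\ e_4]$, $V_\perp=[e_2\ e_3]$, $U=[e_1\ e_2]$ and $U_\perp=[e_3\ e_4]$. Then
$$
\begin{aligned}q={}&|z_{11}-x_{12}|^2+|z_{21}-x_{11}|^2\\&+\tfrac34\big(|z_{12}|^2+|z_{22}|^2+|x_{21}|^2+|x_{22}|^2\big)-\operatorname{Re}(x_{22}z_{12}).\end{aligned}
$$
This form is positive semidefinite with a kernel of complex dimension two. By the Morse–Bott lemma, the point is a local minimizer of $g$.

The singular values of $[AV\ BV]$ are $1,1,\frac12,0$. By Lemma 2.1(b), $f$ has a local minimizer with value $1/4$, although $f_*=\delta=0$. Here $\|R\|_2=\sigma_n(B)$. Thus Theorem 3.1 fails for $b=0$, and the exceptional set in Theorem 4.1 contains simple pencils.

## 7 Concluding Remarks

For almost every noiseless pencil, problem (1.2) has no spurious second-order critical point. Noise can create local minimizers whose value is far above the noise level. Under condition (3.5), their worst excess cost has exact order $\delta^{1/l}$ for each fixed $l\ge2$. For every pencil, they can be left by climbing little more than $l\delta$.

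Uniformly in $l$, we have shown that the worst excess cost per eigenpair lies between constant multiples of $(\log 1/\delta)^{-1}$ and $(\log 1/\delta)^{-1/2}$. We have not determined the exact power of the logarithm. The noise threshold in Theorem 4.1(b) depends on the pencil, and we have no explicit estimate for it.

## 8 Appendix

### 8.1 Proof of Lemma 3.2

Write $N=M-zI$ and $\chi(z)=\det(zI-M)$. For $|z|\le2$ we have $\|N\|_2\le3$.

*The spectral norm.* Put $\rho=3\gamma^{1/l}$. If $\rho>1$, then (3.4) at $z=0$ gives $\|\Phi\|_2\le\sqrt{5/4}\le4\gamma^{1/l}$.

Let $\rho\le1$. On the curve $|\chi(z)|=\rho^l$ we have $|z|\le2$ and $\sigma_l(N)\ge\rho^l/3^{l-1}=3\gamma$. There (3.4) gives $\|N^{-1}\Phi\|_2^2\le10/9$. Let $u,v$ be leading singular vectors of $\Phi$, and put $h(z)=u^H(zI-M)^{-1}\Phi v$. The function $h^l\chi$ is holomorphic on $\{|\chi|>\rho^l\}\cup\{\infty\}$, and its value at infinity is $\|\Phi\|_2^l$. The maximum principle gives
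$$
\|\Phi\|_2\le\rho\sqrt{10/9}\le4\gamma^{1/l}.
$$

*The nuclear norm.* Put $K=(NN^H+\gamma^2I)^{-1}$ and $\tilde K=(N^HN+\gamma^2I)^{-1}$. Differentiation gives
$$
\partial_{\bar z}(N^HK)=-(I-N^HKN)K=-\gamma^2\tilde KK .
$$
Let $D$ be the disc $|z|\le2$, with area element $da$. By Green's formula,
$$
J:=\frac1\pi\int_D\gamma^2\tilde KK\,da=-\frac1{2\pi i}\oint_{|z|=2}N^{-1}(I-\gamma^2K)\,dz .
$$
On the circle, $\|N^{-1}\|_2\le1$ and $\|K\|_2\le1$. Hence $\|J-I\|_2\le2\gamma^2\le1/2$.

Condition (3.4) says that $\|K^{1/2}\Phi\|_2\le1$. Therefore
$$
\|\gamma^2\tilde KK\Phi\|_*\le\|\gamma\tilde K^{1/2}\|\,\|\gamma\tilde K^{1/2}K^{1/2}\|.
$$
The Cauchy–Schwarz inequality now gives
$$
\|\Phi\|_*\le2\|J\Phi\|_*\le2\Big(\frac1\pi\int_D\gamma^2\operatorname{tr}\tilde K\,da\Big)^{1/2}(\operatorname{tr}J)^{1/2},\qquad\operatorname{tr}J\le\frac{3l}2 .\tag{8.1}
$$

For $0<s\le3$, distinguishing $s\ge\sqrt\gamma$ from $s<\sqrt\gamma$ shows that
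$$
\frac{\gamma^2}{s^2+\gamma^2}\le\gamma+\frac{2\log(3/s)}{\log(1/\gamma)} .
$$
Sum this over the singular values of $N$, whose product is $|\chi(z)|$. The mean of $\log|\chi|$ over $D$ is at least $l(\log2-\frac12)>0$. Consequently
$$
\frac1\pi\int_D\gamma^2\operatorname{tr}\tilde K\,da\le4l\Big(\gamma+\frac{2\log3}{\log(1/\gamma)}\Big)\le\frac{11\,l}{\log(1/\gamma)} .
$$
Substitution into (8.1) proves the second bound. □

### 8.2 Proof of Lemma 4.1

For an $n\times n$ pencil $\hat E=(\hat A,\hat B)$, let
$$
\mathcal N(\hat E)=\{(\Psi_A,\Psi_B):\ \hat A\Psi_A+\hat B\Psi_B=0,\ \ \Psi_A\hat A+\Psi_B\hat B=0\}.
$$
Under the trace pairing, this is the annihilator of the tangent space to the strict equivalence orbit of $\hat E$.

We use the following facts from [17,18]. The pencils split into finitely many constructible *bundles*, each with a fixed Kronecker structure apart from the values of the eigenvalues. The number $\dim\mathcal N$ is constant on each bundle. A bundle with $s$ distinct eigenvalues has complex codimension $\dim\mathcal N-s$.

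For each $\hat E$, fix one Kronecker decomposition
$$
T\hat CS^{-1}=\operatorname{diag}(C^{(1)},C^{(2)},\dots),\qquad C=A,B.
$$
Collect the regular part into a single block, indexed by $0$, of order $d\ge s$. The other blocks are right singular blocks $L_h$ of size $h\times(h+1)$ and left singular blocks $L_k^T$. The two kinds are equal in number.

Let $S_i,T_i$ be the block rows of $S,T$, and let $S^i,T^i$ be the block columns of their inverses. The equations defining $\mathcal N$ decouple for the blocks $\Psi_{ij}=(S_i\Psi_AT^j,\,S_i\Psi_BT^j)$. Thus $\mathcal N=\bigoplus\mathcal N_{ij}$. If block $i$ has size $m_i\times n_i$, counting equations gives
$$
\dim\mathcal N_{ij}\ge2n_im_j-m_im_j-n_in_j .
$$
The space $\mathcal N_{00}$ is isomorphic to the commutant of a $d\times d$ matrix. So for right singular $i$ and left singular $j$,
$$
\dim\mathcal N_{00}\ge d,\qquad\dim\mathcal N_{0j}\ge d,\qquad\dim\mathcal N_{ij}\ge2.\tag{8.2}
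$$
A regular bundle therefore has codimension at least $n-s$, and a singular one has codimension at least $d+2-s\ge2$. This proves (b).

For (a), let $(V,P)$ be a second-order critical point with $f>0$, and take $U$ from Lemma 2.1(a). Put
$$
\Psi_C=V\Phi_CU_\perp^H,\qquad \hat C=C-\Psi_C^H .
$$
By (2.3), $0\ne\Psi\in\mathcal N(\hat E)$. We claim that $\Psi$ lies in a subspace of $\mathcal N(\hat E)$ of codimension at least $s+1$, determined by the fixed decomposition of $\hat E$ alone. In proving this we may scale the data so that $\|[A\ B]\|_2\le1$.

*Case $d\ge1$.* After mixing, $B^{(0)}$ is nonsingular. We have $T_0UC_1=C^{(0)}S_0V$. So (3.1), with $\tau=0$ and $x^H=u^HT_0U$, shows that the rational function
$$
(A^{(0)}-zB^{(0)})^{-1}B^{(0)}S_0V\Phi_A
$$
is bounded. It vanishes at infinity, and hence identically. Thus $S_0\Psi_A=0$, and (2.3) gives $S_0\Psi_B=0$. Since $\Psi\ne0$, singular blocks are present. By (8.2), these conditions have codimension at least $2d\ge s+1$.

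*Case $d=0$.* A *morphism* from $(A',B')$ to $(A'',B'')$ is a pair $(Z,X)$ with $A''Z=XA'$ and $B''Z=XB'$. Write $E_1=(A_1,B_1)$ and $E_2=(A_2,B_2)$. Then $(V,U)$ is a morphism $E_1\to\hat E$, and $(V_\perp^H,U_\perp^H)$ is a morphism $\hat E\to E_2$. By (2.5), every morphism $E_1\to E_2$ satisfies
$$
Z\Phi_C=0,\qquad\Phi_CX=0\qquad(C=A,B).\tag{8.3}
$$
Let block $i$ of $\hat E$ be $L_h$ with $h$ maximal, and let block $j$ be $L_k^T$ with $k$ maximal. We show that $\Psi_{ij}=0$, which suffices by (8.2). Let $m_I<n_I$ be the total numbers of rows and columns in the right singular blocks of $\hat E$.

Suppose that $E_1$ has a Kronecker block $L_{k'}^T$ with $k'\le k$. Placing this block in consecutive rows and columns of $L_k^T$ gives morphisms whose $X$-components together span $\mathbb C^{k+1}$. Apply (8.3) to the composites
$$
E_1\to L_{k'}^T\to L_k^T\to\hat E\to E_2 .
$$
This gives $\Psi_CT^j=0$ for $C=A,B$.

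If $E_1$ has no such block, then it has no nonzero polynomial left null vector of degree at most $k$. For each left singular block $j'$ of $\hat E$, with index $k''\le k$, the row $(z^{k''},\dots,z,1)T_{j'}U$ is a left null vector of $A_1-zB_1$. It must vanish identically. Hence $T_{j'}U=0$ for all such $j'$, which implies $l\le m_I$.

The transposed argument uses the composites $E_1\to\hat E\to L_h\to L_{h'}\to E_2$ with $h'\le h$. It shows that either $S_i\Psi_C=0$ for $C=A,B$, or $V_\perp^HS^{i'}=0$ for every right singular block $i'$. The second alternative implies $l\ge n_I$. Since $m_I<n_I$, we cannot have both $l\le m_I$ and $l\ge n_I$. Hence $\Psi_{ij}=0$, and the claim is proved.

The set of all pairs $(\hat E,\Psi)$ that arise in this way is semialgebraic. Over each bundle, its real dimension is at most
$$
2(2n^2-\dim\mathcal N+s)+2(\dim\mathcal N-s-1)=4n^2-2 .
$$
The set in (a) is its image under $(\hat E,\Psi)\mapsto(\hat A+\Psi_A^H,\hat B+\Psi_B^H)$. □

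### 8.3 Proof of Theorem 5.1

Along the curves of Sect. 5 we have $W(t)=e^{t\tilde\Omega_1}e^{t\tilde\Omega_2}W$, where
$$
\tilde\Omega_1=I_2\otimes\Omega_1,\qquad\tilde\Omega_2=(I_2\otimes V)\Omega_2(I_2\otimes V)^H,\qquad\|\tilde\Omega_1\|+\|\tilde\Omega_2\|\le\sqrt6 .
$$
Differentiate $\operatorname{tr}(W(t)^HHW(t))$, and estimate two of the factors $\tilde\Omega_j$ in each term in the Frobenius norm. For any Hermitian $H$ this gives
$$
|\varphi''|\le25\|H\|_2,\qquad|\varphi'''|\le125\|H\|_2.\tag{8.4}
$$
By Taylor's theorem, each move in Step 3 lowers $f$ by at least $\eta^3/(3\cdot125^2)$. Step 2 does not increase $f$. Neither does Step 1, because the nonmonotone line search in [5] never exceeds the starting value. Since $0\le f\le l$, the bound on the number of passes follows.

Now assume $\sigma_n(B)^2-\|A\|_2^2\ge b^2$. We show that the output is an exact second-order critical point for nearby data. After Step 2 we have $G^HR=0$ and $\|R\|_2\le\|A\|_2$, so (3.5) holds. From $BV=GQ_2^H+RP_2^H$ we obtain $\sigma_l(P_1)=\sigma_l(Q_2)\ge b$. The velocity
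$$
\xi=W'(0)=(I_2\otimes V_\perp Z)P+(I_2\otimes V)QY
$$
therefore satisfies $W^H\xi=0$ and $\|\xi\|\ge b$.

Let $\Xi$ be the orthogonal projection of $HW$ onto the linear space of all velocities. Since $\varphi'(0)=2\langle HW,\xi\rangle$, we have $\|\Xi\|\le\eta/(2b)$. Define
$$
H'=H-\Xi W^H-W\Xi^H+7\eta b^{-3}(I-WW^H).
$$
For $H'$, the first derivative vanishes in every direction. By (8.4), the second derivative is at least
$$
-\eta-\frac{25\eta}{2b}+14\eta b^{-3}\|\xi\|^2\ge0 .
$$
Thus $(V,P)$ is a second-order critical point for $H'$. Moreover, $W^HH'W=W^HHW$ and $\|H'-H\|_2\le e:=8\eta/b^3$.

If $e>b^2/2$, the assertion holds by enlarging $C_b$. Otherwise put $H''=(H'+eI)/(1+2e)$. This matrix is positive semidefinite with norm at most one. It satisfies (3.5) with $b/2$ in place of $b$, and its noise parameter is at most $\delta+2e$. Apply Theorem 3.1 to $H''$, and use $\lambda_{\min}(H')\le\mu+e$. This gives
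$$
\|R\|_2^2-\mu\le2C_{b/2}(\delta+2e)^{1/l}+e,\qquad f-l\mu\le2C_{b/2}\,l\,\omega_l(\delta+2e)+le .
$$
Both $e$ and $\omega_l(\delta+2e)$ are at most $\omega_l(\delta+\eta)$ times a constant that depends only on $b$. The same holds for $e$ and $(\delta+2e)^{1/l}$ relative to $(\delta+\eta)^{1/l}$. The theorem follows. □
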